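# The Computational Price of Double Corruption in Gaussian Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the double corruption model, $N$ users hold $n$ samples each. An $\varepsilon$-fraction of the users is adversarial, and so is an $\alpha$-fraction of every other user's samples. Under bounded covariance, adversarial users are known to cost essentially nothing. We show that for $d$-dimensional Gaussians this remains true statistically, but fails for low-degree and statistical query algorithms. Either kind of corruption alone can be handled near-optimally in polynomial time. Together they open an information-computation gap, which can be as large as $d^{1/8}$ in the error.

We determine this gap, up to logarithmic factors, as a function of $d,n,N,\varepsilon,\alpha$. The upper bound is a polynomial-time sum-of-squares algorithm that also allows heterogeneous means. The matching lower bound holds against low-degree polynomials. When $\alpha\ge\varepsilon/\sqrt n$, the extra error is
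$$\min\Big\{\sqrt{\alpha\varepsilon},\ \sqrt\alpha\,\Big(\frac{\varepsilon d}{n\sqrt N}\Big)^{1/4}\Big\}.$$
For fixed $\alpha\ll\varepsilon$, about $d/n$ users suffice statistically to neutralize the adversarial ones, while the computational threshold is $(d/n)^2$.

## 1 Introduction

Data pooled from many sources can fail at two scales: a whole source may be malicious, and an honest source may hold some bad records. Aliakbarpour, Braverman, Liu and Yin [ABLY26] introduced a model with both faults. For distributions of bounded covariance, they estimate the mean in polynomial time with error $O(\sqrt{\alpha+\varepsilon/n})$. Once $\alpha n\ge1$, this is the error that the bad records would cause by themselves. Untrusted users therefore come for free.

We ask whether this principle survives when more accuracy is possible. For Gaussian data, bad records alone cause error about $\alpha$, far below $\sqrt\alpha$. At this finer scale the two adversaries can cooperate, because corrupted users can erase the evidence that corrupted samples leave in the low-order moments. We determine how much they gain from doing so.

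### 1.1 Problem Setup

**Definition 1.1 (double corruption [ABLY26]).** An $(\varepsilon,\alpha)$-adversary sees $N$ batches of $n$ points. It rewrites the batches in a set $\mathcal B$ of size at most $\varepsilon N$, and it rewrites at most $\alpha n$ points in each other batch.

**Problem 1.2.** User $i$ draws $\mu_i+g_{ij}$ for $j\in[n]$. The $g_{ij}\sim\mathcal N(0,I_d)$ are independent, and $\|\mu_i-\mu\|\le\sqrt\beta$. Given $\varepsilon,\alpha,\beta$ and the output $(X_{ij})$ of an $(\varepsilon,\alpha)$-adversary, estimate $\mu$ in Euclidean norm.

Write $M=Nn$. We assume $\alpha,\varepsilon\le c_0$ for a small universal constant $c_0$. Unless stated otherwise, $2\le d\le M\le d^K$ for an arbitrary constant $K$. The notation $\tilde O$ hides a factor $C_K\log^{C_K}(M/\delta)$, where $\delta\le1/2$ is the failure probability.

**Special cases.** If $\varepsilon=0$, one can run an efficient robust Gaussian mean estimator [DKK+16] on the pooled samples. If $\alpha=0$, one can run it on the batch means. Corruption then contributes $\tilde O(\alpha)$ and $\tilde O(\varepsilon/\sqrt n)$, respectively. This suggests the benchmark
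$$r:=\sqrt{d/M}+\alpha+\varepsilon/\sqrt n+\sqrt\beta .$$

**Difficulty of the combined problem.** With both adversaries present, pooling incurs a term of order $\varepsilon$, and the guarantee of [ABLY26] has a term $\sqrt\alpha$. Cleaning each batch separately needs $n\gtrsim d/\alpha^2$.

**Question 1.3.** Can error $\tilde O(r)$ be achieved in polynomial time? If not, what error can?

### 1.2 Main Results

Standard arguments show that $r$ is the statistical rate.

**Proposition 1.4.** An inefficient estimator has, with probability $1-\delta$, error
$$O\Big(\sqrt{\tfrac{d+\log(1/\delta)}{M}}+\alpha\sqrt{\log\tfrac1\alpha}+\varepsilon\sqrt{\tfrac{\log(1/\varepsilon)}{n}}+\sqrt\beta\Big).$$
If $\alpha n\ge4\log(4/\varepsilon)$, every estimator has error $\Omega(r)$ with constant probability on some instance.

The computational rate has one more term. Define
$$J_0:=\sqrt\alpha\Big(\frac{\varepsilon d}{n\sqrt N}\Big)^{1/4},\qquad J_\ell:=\alpha^{1-\frac1{2\ell}}\Big(\varepsilon+\sqrt{\frac{d^\ell}{M}}\Big)^{\frac1{2\ell}}\quad(\ell=1,2,\dots),\qquad J:=\inf_{\ell\ge0}J_\ell .$$

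**Theorem 1.5 (algorithm).** There is an algorithm for Problem 1.2 with running time $M^{O(K)}$ whose output satisfies, with probability $1-\delta$,
$$\|\hat\mu-\mu\|=\tilde O(r+J).$$
If $N\ge(d/n)^2$, its error is also at most $O\big(\alpha\sqrt{\log(1/\alpha)}+\sqrt\beta\big)+\tilde O\big(\sqrt{d/M}+\varepsilon/\sqrt n+J_0\big)$.

For the lower bound, let $\mathbb Q$ be the law of uncorrupted data with mean zero. For another law $\mathbb P$, put
$$\mathrm{Adv}_D(\mathbb P):=\sup\{\mathbb E_{\mathbb P}f:\ \deg f\le D,\ \mathbb E_{\mathbb Q}f=0,\ \mathbb E_{\mathbb Q}f^2=1\}.$$

**Theorem 1.6 (matching lower bound).** For every $K$ there is $c\in(0,1)$ with the following property. Let $\alpha n\ge4\log(4/\varepsilon)$ and $\beta=0$. Let $d'\in[2,d]$ satisfy $d'\le M\le d'^K$, and let $r',J'$ be $r,J$ with $d'$ in place of $d$. If $cJ'\ge r'$, there is a law $\mathbb P$ such that:

1. With probability at least $1-e^{-\varepsilon N/6}$, a draw from $\mathbb P$ is an $(\varepsilon,\alpha)$-corruption of Gaussian data whose mean has norm at least $cJ'/12$.
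2. $\mathrm{Adv}_D(\mathbb P)\le Dd'/d$ for every $D\le d/d'$.

The hypotheses force $\varepsilon N\ge(J'/r')^4$. An estimator with error below $cJ'/24$ would thus distinguish $\mathbb P$ from $\mathbb Q$. Since $J'\ge(d'/d)^{1/4}J$ and $r'\le r$, taking $d'=d/\mathrm{polylog}(d)$ matches Theorem 1.5. Either $J=\tilde O(r)$ and the algorithm is statistically near-optimal, or polynomials of polylogarithmic degree cannot detect a mean of size $J/\mathrm{polylog}(d)$.

**Reading the rate.** If $\alpha\ge\varepsilon/\sqrt n$, then $r+J\asymp r+\min\{\sqrt{\alpha\varepsilon},J_0\}$ by Lemma A.3. Let $N_0=d/(\alpha^2n)$ be the number of users needed for error $\alpha$ on clean data. Then
$$J_0=\alpha\big((\varepsilon N_0)^2/N\big)^{1/8}.$$
So for $\varepsilon\gg\alpha$, efficiently reaching error $\tilde O(\alpha)$ takes about $N_0+(\varepsilon N_0)^2$ users.

We always have $J\le d^{1/8}r$. This ratio is attained, up to a constant, at $\varepsilon=c_0$, $N=d$, $n=\sqrt d$, $\alpha=d^{-1/4}$, $\beta=0$. Every $J_\ell$ with $\ell\ge2$ also determines the rate somewhere: take $\varepsilon=c_0$, $N=d$, $n=d^{\ell-1}$, $\beta=0$ and $\alpha=d^{a-\ell/2}$ with $\frac{\ell}{4\ell-2}<a<\frac{\ell}{4\ell-4}$.

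**Corollary 1.7 (a quadratic gap in the number of users).** Fix $\varepsilon$ and $\alpha$ with $\alpha/\varepsilon$ below a small universal constant. Let $\beta=0$, let $n=\lceil d^a\rceil$ with $0<a<1$, and let $d,N\to\infty$.

1. Error $O(\alpha\sqrt{\log(1/\alpha)})$ is achievable with $N=O(d/n)$ users.
2. It is achievable in polynomial time with $N=\tilde O((d/n)^2)$ users.
3. If $N=o((d/nD)^2)$, degree-$D$ polynomials have advantage $o(1)$ in detecting a mean of norm $\Omega(\sqrt{\alpha\varepsilon})$.
4. For every $D\ge1$, a statistical query algorithm that detects such a mean needs $\Omega(e^D)$ queries or tolerance $O(nD/d)$. Its queries may be arbitrary $[-1,1]$-valued functions of a whole batch.

The constants in the user counts and the tolerance may depend on $\alpha,\varepsilon$. Those in the two error levels are universal.

**Algorithmic ideas.** Besides pooled moments and batch means, our program constrains how much the batch covariances vary across users. This limits the variance that bad users can conceal. The constraint can be certified with about $(d/n)^2$ users, even when every batch covariance is singular.

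**Remark 1.8.** Our computational lower bounds are unconditional statements about testing in two restricted models. For general polynomial-time algorithms they are only evidence, and the general low-degree conjecture has counterexamples [Mao26]. We prove the statistical query bound only for fixed $\alpha,\varepsilon$.

### 1.3 Related Work

**Learning from corrupted batches.** Untrusted batches were introduced for discrete distributions in [QV18], and efficient algorithms followed in [CLM20, JO20]. Global outliers combined with local perturbations are studied in [PP25], and contaminated tasks combined with heterogeneity in [TLA26]. The closest work is [ABLY26]. We use its model and its idea of selecting users and samples in one polynomial system. Our condition $\alpha n\ge4\log(4/\varepsilon)$ also appears in its lower bound. The gap found here is invisible at its accuracy, since $J=O(\sqrt\alpha)$.

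**Robust statistics.** Efficient high-dimensional estimators began with [DKK+16, LRV16], and the sum-of-squares (SoS) approach with [HL18, KSS18]. From [KMZ22] we take the idea of using uncertified properties of the clean sample after applying the pseudoexpectation. Schatten-norm certificates for sparse singular values are due to [DHPT25], and Lemma B.6(iii) is a Hermite-tensor version of their approach. Our batch certificate uses the flattening that [HSS15] used for tensor PCA. Our matrix norm bounds follow [AMP16, BLNvH25].

**Information-computation gaps.** Hidden-direction constructions with matched moments come from [DKS17]. We analyze ours in the low-degree framework [Hop18], along the lines of [MW21], and in the statistical query framework [FGR+17, BBH+21]. Gaps for Gaussian means are known under sparsity or unknown covariance [DKS17, DHPT25], missing data [DKP26, VPHK26], and when the target is the empirical mean [CDMM26]. Here the covariance is known and the mean is unstructured. The polynomial gap comes entirely from combining the two adversaries.

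## 2 Technical Overview

**Notation.** Put
$$\eta=\varepsilon/\sqrt n,\qquad \nu=\eta+\sqrt{d/M},\qquad \tau=\frac{d}{n\sqrt N},$$
so that $J_0^2=\alpha\sqrt{\varepsilon\tau}$. We write $\operatorname{avg}$ for a uniform average over indices. The relation $A\lesssim B$ hides a universal constant, and $A\lessapprox B$ means $A=\tilde O(B)$.

### 2.1 How the Two Adversaries Cooperate

Suppose the mean is $\alpha Rv$ for a hidden unit vector $v$. The sample adversary moves an $\alpha$-fraction of each batch to about $-Rv$, which restores every batch mean to zero. The variance along $v$ rises by about $\alpha R^2$, and ordinarily this reveals the attack.

Now let the bad users submit batches whose variance along $v$ is too small by $\alpha R^2/\varepsilon$. The pooled covariance becomes the identity again. This is possible as long as $\alpha R^2\lesssim\varepsilon$, so the hidden mean can be as large as $\sqrt{\alpha\varepsilon}$.

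### 2.2 Detecting the Attack

The batch covariances now look like $I+\lambda_ivv^\top$ plus noise of size $n^{-1/2}$ per entry, where the $\lambda_i$ average to zero. This resembles tensor PCA on an $N\times d\times d$ array. Its computational threshold is $\operatorname{avg}\lambda_i^2\approx\tau$. Since $\operatorname{avg}\lambda_i^2\approx(\alpha R^2)^2/\varepsilon$, the threshold corresponds to a mean of size $J_0$.

Alternatively, one can inspect the pooled moment of order $2\ell$, which the outliers raise by $\alpha R^{2\ell}$. Bad users can cancel about $\varepsilon$ of this excess, and efficient methods miss an excess below $\sqrt{d^\ell/M}$. This gives $J_\ell$. The lower bound shows that low-degree polynomials have no better option.

### 2.3 From Detection to Estimation

The algorithm searches for a noise array that explains the data and passes all these tests. The analysis tracks one quantity, the energy $\Lambda$ of the disputed samples inside undisputed batches, measured along the direction of the error. We show that the error is $\tilde O(r)+O(\sqrt{\alpha\Lambda})$, and that each test bounds $\Lambda$.

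---

**Roadmap.** Appendix A collects tools. Appendix B proves Theorem 1.5. Appendix C proves the lower bounds, Corollary 1.7 and Proposition 1.4.

## A Preliminaries

### A.1 Sum-of-Squares

A degree-$k$ pseudoexpectation for a polynomial system is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $k$, with $\tilde{\mathbb E}1=1$. It is nonnegative on three kinds of terms: squares, multiples of equality constraints, and squares times inequality constraints. If the system has a real solution, semidefinite programming finds such a functional in time $(\text{size})^{O(k)}$. As is customary, we suppress numerical precision.

For polynomials, $p\le q$ means that $q-p$ is a sum of such terms. All degrees below are $O(K)$. We call $b$ *Boolean* if $b^2=b$ modulo the constraints.

**Fact A.1.**

1. $(\tilde{\mathbb E}p)^2\le\tilde{\mathbb E}p^2$.
2. If the $b_s$ are Boolean and $\operatorname{avg}b_s\le\theta$, then $(\operatorname{avg}b_sp_s)^2\le\theta\operatorname{avg}b_sp_s^2$.
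3. Let $\lambda$ be a linear functional on univariate polynomials of degree at most $2q$ that is nonnegative on squares. Then it is nonnegative on nonnegative polynomials, and $\lambda(y^{2p})\le\lambda(1)^{1-p/q}\lambda(y^{2q})^{p/q}$ for $0\le p\le q$.

The first two parts are Cauchy–Schwarz. The third holds because nonnegative univariate polynomials are sums of squares, which lets us apply weighted AM–GM.

### A.2 Wick Products

The Wick product ${:}x_{a_1}\cdots x_{a_k}{:}$ replaces each power $x_a^j$ in the monomial by the monic Hermite polynomial $\mathrm{He}_j(x_a)$. We extend it linearly and put $H_k(x)={:}x^{\otimes k}{:}$. For a unit vector $v$, a tensor $U$ and a standard Gaussian $g$,
$$\langle H_k(x),v^{\otimes k}\rangle=\mathrm{He}_k(\langle x,v\rangle),\qquad \mathbb E\langle H_k(g),U\rangle^2\le k!\,\|U\|_F^2.\tag{1}$$

Consider boundedly many summation indices, each with range at most $M$, and a matrix
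$$F=\sum{:}g_{I_1}\cdots g_{I_k}{:}\;e_{I_{\rm row}}e_{I_{\rm col}}^\top .$$
Each $I$ is a tuple of indices, each $g_{I_t}$ is an entry of a standard Gaussian array, and every index occurs in some $I_t$. A *split* places each $I_t$ on the side of $I_{\rm row}$ or on the side of $I_{\rm col}$. An index is *shared* if it occurs on both sides. Let $\sigma^2$ be the maximum, over splits, of the product of the ranges of the unshared indices.

**Lemma A.2 (cf. [BLNvH25, Theorem 2.4 and Proposition 3.4]).** With probability $1-\delta$, we have $\|F\|\le C\log^{k/2}(M/\delta)\,\sigma$. The constant $C$ depends only on $k$ and the number of indices.

*Proof.* Write $g=k^{-1/2}\sum_tg^t$ with independent standard Gaussian arrays $g^t$. For $u=k^{-1/2}\sum_tu_t$,
$$\mathbb E\Big[\prod_te^{\langle u_t,g^t\rangle-\|u_t\|^2/2}\,\Big|\,g\Big]=e^{\langle u,g\rangle-\|u\|^2/2}.$$
Comparing multilinear parts gives $\mathbb E[g^1_{I_1}\cdots g^k_{I_k}\mid g]=k^{-k/2}\,{:}g_{I_1}\cdots g_{I_k}{:}$. By Jensen's inequality it suffices to bound moments of the decoupled matrix.

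For even $p$, the noncommutative Khintchine inequality [Pis03, §9.8] states that, in Schatten $p$-norm,
$$\Big(\mathbb E\big\|\textstyle\sum_a g_aB_a\big\|_p^p\Big)^{1/p}\lesssim\sqrt p\,\max\Big\{\big\|\sum_a e_a\otimes B_a\big\|_p,\ \big\|\sum_a e_a^\top\otimes B_a\big\|_p\Big\}.$$
Applying it $k$ times leaves one deterministic matrix for each split. Up to isometries, that matrix is a tensor product of an identity for each shared index and an all-ones vector for each unshared index. Its operator norm is at most $\sigma$. Take $p\asymp\log(M/\delta)$ and apply Markov's inequality. ∎

### A.3 Relations Among the Parameters

**Lemma A.3.**

1. $J_0^4\le r^4\min\{\alpha\sqrt M,\ \varepsilon\sqrt N,\ \sqrt d\}$.
2. If $\min\{J_0,J_1\}>r$, then $\alpha^2M\ge1$, $\varepsilon^2N\ge1$, $\alpha M\ge d$ and $\varepsilon^2M\ge d$.
3. If $\alpha^2M\ge1$ and $\ell\ge k\ge1$, then $J_\ell\ge\alpha\,(d^k/\alpha^2M)^{1/(4k)}$. If also $\alpha\ge\eta$, then $J=\min\{J_0,J_1\}$.

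*Proof.* Part 1 follows from
$$J_0^4=\alpha\sqrt M\cdot\alpha\eta\tfrac dM=\varepsilon\sqrt N\cdot\alpha^2\tfrac dM=\sqrt d\cdot\alpha^2\eta\sqrt{\tfrac dM}.$$
It gives the first two claims of part 2. If $\alpha M<d$ or $\varepsilon^2M<d$, then $J_1^2=\alpha\varepsilon+\alpha\sqrt{d/M}\le r^2$, which gives the other two.

For part 3, we have $J_\ell\ge\alpha d^{1/4}(\alpha^2M)^{-1/(4\ell)}$, and this bound is nondecreasing in $\ell$. For $\ell\ge2$ it gives $J_\ell^4\ge\alpha^3d/\sqrt M$, which is at least $J_0^4$ when $\alpha\ge\eta$. ∎

## B Learning a Gaussian Mean From Doubly Corrupted Batches

### B.1 SoS Variables and Polynomial Constraints

Define $\ell_*$ by $d^{\ell_*-1}\le M<d^{\ell_*}$, so that $2\le\ell_*\le K+1$. We use $s$ for a position $(i,j)$. For an array $Y=(Y_{ij})$ of vectors, define the following.

- $\bar Y_i=\operatorname{avg}_jY_{ij}$ and $S_i=\operatorname{avg}_jY_{ij}Y_{ij}^\top$.
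- $F_\ell=\operatorname{avg}_sH_{2\ell}(Y_s)$, viewed as a $d^\ell\times d^\ell$ matrix.
- $V=\operatorname{avg}_i{:}S_i\otimes S_i{:}$, with the Wick product taken in the entries of $Y$.
- $E_s=\begin{pmatrix}0&H\\H^\top&0\end{pmatrix}$, where $H$ is $H_{\ell_*}(Y_s)$ viewed as a $d^{\lceil\ell_*/2\rceil}\times d^{\lfloor\ell_*/2\rfloor}$ matrix.
- $\Gamma$ is the symmetric $M^2\times M^2$ matrix with entries $\Gamma_{(s_1,s_3),(s_2,s_4)}=\operatorname{tr}(E_{s_1}E_{s_2}E_{s_3}E_{s_4})$ for distinct $s_1,\dots,s_4$, and zero otherwise.

Let $L=C\log^C(M/\delta)$ for a sufficiently large $C=C(K)$.

**Definition B.1 (polynomial system $\mathsf G$).** The variables are $m,h_i,Y_{ij}\in\mathbb R^d$ and scalars $u_i,w_{ij}$.

*Agreement with the data.* For all $i,j$:
$$u_i^2=u_i,\qquad w_{ij}^2=w_{ij},\qquad\operatorname{avg}_i(1-u_i)\le\varepsilon,\qquad\operatorname{avg}_j(1-w_{ij})\le\alpha,$$
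$$\|h_i\|^2\le\beta,\qquad u_iw_{ij}(m+h_i+Y_{ij}-X_{ij})=0.$$

*Certificates.*
$$\|\operatorname{avg}_sY_s\|^2\le Ld/M,\tag{C1}$$
$$n\operatorname{avg}_i\bar Y_i\bar Y_i^\top\preceq\big(1+L\sqrt{d/N}+Ld/N\big)I,\tag{C2}$$
$$\pm F_\ell\preceq L\sqrt{d^\ell/M}\,I\qquad(1\le\ell<\ell_*),\tag{C3}$$
$$V\preceq L(\tau+\tau^2)I,\tag{C4}$$
$$\Gamma\preceq LMd^{\ell_*}I,\tag{C5}$$
$$\|E_sE_{s'}\|_F^2\le LMd^{\ell_*}\quad(s\ne s'),\qquad\|E_s^2\|_F^2\le Ld^{2\ell_*}.\tag{C6}$$
Each constraint $A\preceq\lambda I$ is encoded as $\lambda I-A=BB^\top$ with a new matrix variable $B$.

**Algorithm.** Compute a pseudoexpectation of degree $O(K)$ for $\mathsf G$ and output $\hat\mu=\tilde{\mathbb E}m$. The running time is $M^{O(K)}$.

### B.2 Satisfiability

**Lemma B.2.** With probability $1-\delta/2$, the array $Y=g$ satisfies (C1)–(C6). Hence $\mathsf G$ is satisfiable.

*Proof.* The agreement constraints hold with $m=\mu$, $h_i=\mu_i-\mu$, $Y=g$, and $u,w$ recording the adversary's choices. Constraint (C1) is Gaussian concentration. For (C2)–(C5) we apply Lemma A.2.

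*(C2) and (C3).* The matrix $MF_\ell$ has one position index and $2\ell$ coordinate indices. If the position is unshared, all factors lie on one side, so $\ell$ coordinates are shared. Thus $\sigma^2\le\max\{Md^\ell,d^{2\ell}\}=Md^\ell$. The same count for the $N$ standard Gaussian vectors $\sqrt n\,\bar g_i$ gives $\sigma^2\le\max\{Nd,d^2\}$, which proves (C2).

*(C4).* The entry of $Nn^2V$ in row $(p,q)$ and column $(p',q')$ is
$$\sum_{i,j,k}{:}g_{ijp}\,g_{ijp'}\,g_{ikq}\,g_{ikq'}{:}\,.$$
If $i$ is unshared, all factors lie on one side and two coordinates are shared. The unshared ranges then multiply to at most $Nn^2d^2$. In every split, one of $p,j,p'$ is shared and one of $q,k,q'$ is shared. So if $i$ is shared, the product is at most $(d\max\{d,n\})^2$. Hence $\sigma\le nd\sqrt N+d^2=Nn^2(\tau+\tau^2)$.

*(C5).* Write $\ell=\ell_*$. The trace defining $\Gamma$ is a sum of two traces of products of the rectangular blocks. At distinct positions, each is an entry of a Wick sum $F$ with four position indices and $2\ell$ coordinate indices. Each coordinate index links a row position to a column position, and each position meets $\ell$ coordinate indices. A coordinate index must be shared if neither of its two positions is.

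According as zero, one, or at least two positions are shared, the product of unshared ranges is at most $M^4$, $M^3d^\ell$ or $M^2d^{2\ell}$. Since $M<d^\ell$, we get $\sigma\le Md^\ell$.

To restrict to distinct positions, color the positions independently and uniformly with four colors. Keep the rows colored $(1,3)$ and the columns colored $(2,4)$, and zero out the rest. The restricted matrix is $4^4$ times the expectation of the result, so its norm is at most $4^4\|F\|$.

*(C6).* By (1), $\mathbb EE_s^2\preceq\ell!\,d^{\lceil\ell/2\rceil}I\preceq\ell!\,MI$ and $\mathbb E\|E_s\|_F^2\le2\,\ell!\,d^\ell$. So for $s\ne s'$,
$$\mathbb E\|E_sE_{s'}\|_F^2=\operatorname{tr}\big((\mathbb EE_s^2)^2\big)\le2(\ell!)^2Md^\ell .$$
By hypercontractivity, a nonnegative Gaussian polynomial of bounded degree is $\tilde O(1)$ times its mean, except with probability $\delta/(100M^2)$. Use $\|E_s^2\|_F^2\le\|E_s\|_F^4$ and take a union bound. ∎

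We also need properties of the clean data that the program does not certify. Let $T=C'\log M$ for a large $C'=C'(K)$, chosen before $L$. Write $[x]$ for $x$ clipped to $[-T,T]$.

**Lemma B.3.** With probability $1-\delta/2$, the following hold for every unit vector $v$, where $z_{ij}=\langle g_{ij},v\rangle$.

- **(R1)** $\operatorname{avg}\omega_sz_s^2\lesssim\alpha\log(1/\alpha)+Ld/M$ whenever $\omega_s\in[0,1]$ and $\operatorname{avg}\omega_s\le2\alpha$.
- **(R2)** $\operatorname{avg}[z_s]^{2\ell}\ge(2\ell-1)!!-L\sqrt{d/M}$ for $1\le\ell<\ell_*$.
- **(R3)** $\operatorname{avg}[\xi_i]^2\ge1-L\sqrt{d/N}$, both for $\xi_i=\sqrt n\operatorname{avg}_jz_{ij}$ and for $\xi_i=\sqrt{n/2}\operatorname{avg}_j(z_{ij}^2-1)$.

*Proof.* For (R1), it suffices to consider indicators of sets of size $k=\lceil2\alpha M\rceil$. A $k\times d$ Gaussian matrix has norm at most $\sqrt k+\sqrt d+t$, except with probability $e^{-t^2/2}$. Take a union bound over the at most $(eM/k)^k$ sets.

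For (R2) and (R3), fix $v$. The variables $z_s$ and $\xi_i$ are centered with unit variance and uniformly subexponential tails. Clipping therefore changes the relevant expectations by at most $1/M$. Apply Hoeffding's inequality on a net of the sphere of size $\exp(O_K(d\log(M/\delta)))$. On the event $\max_s\|g_s\|^2\lesssim d\log(M/\delta)$, each average is $\mathrm{poly}(M/\delta)$-Lipschitz in $v$, so the bounds extend to all $v$. ∎

### B.3 Identifiability

Condition on the events of Lemmas B.2 and B.3. The rest of the argument is deterministic. Let $\tilde{\mathbb E}$ satisfy $\mathsf G$, and fix a unit vector $v$ with $\langle\hat\mu-\mu,v\rangle=\|\hat\mu-\mu\|$. Put
$$y_{ij}=\langle Y_{ij},v\rangle,\quad\Delta=\langle m-\mu,v\rangle,\quad\Delta_i=\langle m+h_i-\mu_i,v\rangle,\quad\rho^2=\tilde{\mathbb E}\Delta^2+\beta .$$
Then $\|\hat\mu-\mu\|\le\rho$, $(\Delta_i-\Delta)^2\le4\beta$ and $\tilde{\mathbb E}\Delta_i^2\le8\rho^2$.

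Define the Boolean polynomials
$$a_i=u_i\mathbf 1\{i\notin\mathcal B\},\qquad c_{ij}=a_iw_{ij}\mathbf 1\{(i,j)\text{ was not rewritten}\},\qquad b_{ij}=a_i-c_{ij}.$$
Thus $a$ marks undisputed batches and $b$ marks the disputed samples inside them. The agreement constraints give
$$\operatorname{avg}_i(1-a_i)\le2\varepsilon,\qquad\operatorname{avg}_jb_{ij}\le2\alpha,\qquad c_{ij}y_{ij}=c_{ij}(z_{ij}-\Delta_i).\tag{2}$$
Also $|\tilde{\mathbb E}c_{ij}\Delta_i|\le3\rho$. Define the energies
$$\Lambda_y=\tilde{\mathbb E}\operatorname{avg}b_sy_s^2,\qquad\Lambda_z=\tilde{\mathbb E}\operatorname{avg}b_sz_s^2,\qquad\Lambda=\Lambda_y+\Lambda_z.$$
Applying (R1) with $\omega_s=\tilde{\mathbb E}b_s$ gives
$$\Lambda_z\lesssim\alpha\log(1/\alpha)+Ld/M.\tag{3}$$

The next lemma limits the effect of disputed batches. We will use it for batch means and for batch variances.

**Lemma B.4.** Let $\xi_i$ be either family in (R3), let $p_i$ be polynomials, and let $\gamma\ge L\sqrt{d/N}$. Suppose $\operatorname{avg}\xi_i^2\le1+\gamma$ and $\tilde{\mathbb E}\operatorname{avg}p_i^2\le1+\gamma$. Then, with $\omega=\operatorname{avg}_i|\tilde{\mathbb E}a_i(p_i-\xi_i)|$,
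$$\tilde{\mathbb E}\big(\operatorname{avg}(1-a_i)(p_i-\xi_i)\big)^2\lessapprox\varepsilon(\gamma+\varepsilon+\omega).$$

*Proof.* Let $t_i=[\xi_i]$. Since $a_i(p_i-t_i)^2\ge0$ and $t_i\xi_i\ge t_i^2$,
$$a_ip_i^2\ge a_it_i^2+2t_ia_i(p_i-\xi_i).$$
By (R3), $\tilde{\mathbb E}\operatorname{avg}a_ip_i^2\ge1-\gamma-2\varepsilon T^2-2T\omega$. Therefore
$$\tilde{\mathbb E}\operatorname{avg}(1-a_i)p_i^2\le2\gamma+2\varepsilon T^2+2T\omega.$$
The same argument applies with $\xi_i$ in place of $p_i$. Now use Fact A.1(2). ∎

**Lemma B.5 (error from energy).** $\rho^2\lesssim\beta+\alpha\Lambda+\tilde O(\nu^2)$.

*Proof.* Let $x_i=\operatorname{avg}_j(y_{ij}-z_{ij})$ and $e_i=\operatorname{avg}_jb_{ij}(y_{ij}-z_{ij})$. By (2) and Fact A.1(2),
$$a_ix_i=e_i-\operatorname{avg}_jc_{ij}\Delta_i,\qquad\tilde{\mathbb E}\operatorname{avg}e_i^2\le4\alpha\Lambda.$$
Apply Lemma B.4 with $p_i=\sqrt n\operatorname{avg}_jy_{ij}$ and $\gamma=L(\sqrt{d/N}+d/N)$. Its hypotheses hold by (C2), for both $Y$ and $g$. Here $\omega\le\sqrt n\,(2\sqrt{\alpha\Lambda}+3\rho)$, so
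$$\tilde{\mathbb E}\big(\operatorname{avg}(1-a_i)x_i\big)^2\lessapprox\nu^2+\nu(\sqrt{\alpha\Lambda}+\rho).\tag{4}$$
Averaging the formula for $a_ix_i$ gives the identity
$$\Delta=\operatorname{avg}e_i-\operatorname{avg}x_i+\operatorname{avg}(1-a_i)x_i+\operatorname{avg}c_{ij}(\Delta-\Delta_i)+\operatorname{avg}(1-c_{ij})\Delta.$$
The squares of the five terms have pseudoexpectations at most $4\alpha\Lambda$, $4Ld/M$ (by (C1)), the bound (4), $4\beta$, and $(2\varepsilon+2\alpha)\rho^2$. The last is absorbed because $c_0$ is small. The cross terms in (4) are absorbed by AM–GM. ∎

**Lemma B.6 (three bounds on the energy).**

(i) If $\tau\le1$, then $\Lambda\lesssim\alpha\log(1/\alpha)+\rho+\rho^2+\tilde O(\nu+\sqrt{\varepsilon\tau})$.

(ii) For $1\le\ell<\ell_*$, we have $\Lambda_y\lessapprox\alpha^{1-1/\ell}\big(\varepsilon+\sqrt{d^\ell/M}+\alpha+\rho\big)^{1/\ell}$.

(iii) If $\alpha M\ge d$, then $\Lambda_y\lessapprox\alpha\,(d^{\ell_*}/\alpha^2M)^{1/(2\ell_*)}$.

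*Proof of (i).* Put $\Xi=\alpha\log(1/\alpha)+\rho+\rho^2+L\nu$, and now let $x_i=\operatorname{avg}_j(y_{ij}^2-z_{ij}^2)$. By (2), $a_ix_i=f_i+k_i$, where
$$f_i=\operatorname{avg}_jb_{ij}(y_{ij}^2-z_{ij}^2),\qquad k_i=\operatorname{avg}_jc_{ij}(\Delta_i^2-2z_{ij}\Delta_i).$$
We have $\tilde{\mathbb E}\operatorname{avg}f_i=\Lambda-2\Lambda_z$ and $\operatorname{avg}|\tilde{\mathbb E}f_i|\le\Lambda$. Constraint (C3) with $\ell=1$ gives $\tilde{\mathbb E}\operatorname{avg}x_i\le2L\nu$ and $\operatorname{avg}|z_s|\le1+\sqrt{L\nu}$. Hence
$$\operatorname{avg}|\tilde{\mathbb E}k_i|\le8\rho^2+6\rho(1+\sqrt{L\nu})\lesssim\Xi.$$
Together with (3), this yields
$$\Lambda\le O(\Xi)+|\Theta|,\qquad\Theta:=\tilde{\mathbb E}\operatorname{avg}(1-a_i)x_i.\tag{5}$$
The term $\Theta$ is the variance concealed by disputed batches.

Let $q_i=\operatorname{avg}_j(y_{ij}^2-1)$. From (1) and $\mathrm{He}_2^2=\mathrm{He}_4+4\mathrm{He}_2+2$,
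$$\operatorname{avg}q_i^2=(v\otimes v)^\top V(v\otimes v)+\tfrac4n\operatorname{avg}q_i+\tfrac2n.$$
Set $p_i=\sqrt{n/2}\,q_i$. By (C3) and (C4), $\tilde{\mathbb E}\operatorname{avg}p_i^2\le1+3Ln\tau$, and the same holds for the clean array. Since $n\tau\ge\sqrt{d/N}$, Lemma B.4 applies with $\gamma=3Ln\tau$ and $\omega\lesssim\sqrt n(\Lambda+\Xi)$. It gives
$$\Theta^2\lessapprox\varepsilon\tau+\nu^2+\nu(\Lambda+\Xi).$$
So $|\Theta|\le\frac12(\Lambda+\Xi)+\tilde O(\nu+\sqrt{\varepsilon\tau})$. Substitute this into (5). ∎

*Proof of (ii).* Expanding $y^{2\ell}$ in Hermite polynomials and using (C3),
$$\tilde{\mathbb E}\operatorname{avg}y_s^{2\ell}\le(2\ell-1)!!+\tilde O\big(\sqrt{d^\ell/M}\big).$$
Let $t=[z_{ij}]$. The tangent inequality $y^{2\ell}\ge t^{2\ell}+2\ell t^{2\ell-1}(y-t)$ is univariate, so it has an SoS proof. Multiply it by $c_{ij}$, and use (2) and $t^{2\ell-1}(z_{ij}-t)\ge0$, to get
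$$c_{ij}y_{ij}^{2\ell}\ge c_{ij}t^{2\ell}-2\ell t^{2\ell-1}c_{ij}\Delta_i.$$
By (R2), $\tilde{\mathbb E}\operatorname{avg}c_sy_s^{2\ell}\ge(2\ell-1)!!-\tilde O(\sqrt{d/M}+\varepsilon+\alpha+\rho)$. Since $b_s\le1-c_s$,
$$\tilde{\mathbb E}\operatorname{avg}b_sy_s^{2\ell}\lessapprox\varepsilon+\sqrt{d^\ell/M}+\alpha+\rho.$$
Apply Fact A.1(3) to the functional $p\mapsto\tilde{\mathbb E}\operatorname{avg}b_sp(y_s)$, which has mass at most $2\alpha$. ∎

*Proof of (iii).* Write $\ell=\ell_*$, and let $e\in\{0,1\}$ be its parity. Put
$$f_s=b_sy_s^e,\qquad A_s=f_sE_s,\qquad A=\sum_sA_s,\qquad\Pi=\sum_sA_s^2.$$
We first bound $\operatorname{tr}A^4$. The terms with four distinct positions sum to $(f\otimes f)^\top\Gamma(f\otimes f)$. By Möbius inversion on partitions of four elements, as in [Pis00], the remainder is a fixed linear combination of
$$\sum_s\|A_sA\|_F^2,\qquad\sum_s\langle AA_s,A_sA\rangle,\qquad\sum_s\langle A_s^2,A_sA\rangle,$$
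$$\sum_{s,s'}\|A_sA_{s'}\|_F^2,\qquad\sum_{s,s'}\langle A_{s'}A_s,A_sA_{s'}\rangle,\qquad\sum_s\|A_s^2\|_F^2.$$
The first equals $\operatorname{tr}(\Pi A^2)$ and the fourth equals $\operatorname{tr}\Pi^2$. Since $\pm2\langle B,B'\rangle\le\|B\|_F^2+\|B'\|_F^2$, each of the six, with either sign, is at most $\operatorname{tr}(\Pi A^2)+\operatorname{tr}\Pi^2$. Moreover, $2C\operatorname{tr}(\Pi A^2)\le\operatorname{tr}A^4+C^2\operatorname{tr}\Pi^2$ for every constant $C$. These are all SoS inequalities, so
$$\operatorname{tr}A^4\le2(f\otimes f)^\top\Gamma(f\otimes f)+O(1)\operatorname{tr}\Pi^2.$$
By (C5) and (C6),
$$\operatorname{tr}A^4\lessapprox Md^\ell\Big(\sum_sf_s^2\Big)^2+d^{2\ell}\sum_sf_s^4\lesssim\alpha M^2d^\ell\sum_sb_sy_s^{4e}.\tag{6}$$
The last step uses Fact A.1(2) and $d^\ell\le dM\le\alpha M^2$.

Let $x$ be the unit vector $(v^{\otimes\lceil\ell/2\rceil},v^{\otimes\lfloor\ell/2\rfloor})/\sqrt2$. Then $x^\top E_sx=\mathrm{He}_\ell(y_s)$, and $(x^\top Ax)^4\le(x^\top A^2x)^2\le\operatorname{tr}A^4$ has an SoS proof. Define
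$$\lambda(p)=\frac1{2\alpha}\tilde{\mathbb E}\operatorname{avg}b_sp(y_s),\qquad W=\frac{d^\ell}{\alpha^2M}\ge1.$$
Then $\lambda(1)\le1$, and (6) with Fact A.1(1) gives
$$\lambda\big(y^e\,\mathrm{He}_\ell(y)\big)^4\lessapprox W\lambda(y^{4e}).$$

Let $q=\ell+e$ and $Q=\lambda(y^q)$. The integer $q$ is even, and $q\ge4e$ because $\ell\ge2$. We have $y^e\mathrm{He}_\ell(y)\ge y^q/2-C_\ell$ on $\mathbb R$, and $\lambda(y^{4e})\le Q^{4e/q}$. So either $Q\le4C_\ell$ or $Q^4\lessapprox WQ^{4e/q}$. In both cases $Q^{4\ell/q}\lessapprox W$. Finally,
$$\Lambda_y=2\alpha\lambda(y^2)\le2\alpha Q^{2/q}\lessapprox\alpha W^{1/(2\ell)}.\qquad∎$$

### B.4 Proof of Theorem 1.5

We show that $\rho\lessapprox r+J_\ell$ for every $\ell$, with hidden factors depending only on $K$. Note that (3) gives $\alpha\Lambda_z\lessapprox r^2$.

*The case $1\le\ell<\ell_*$.* Lemmas B.5 and B.6(ii) give $\rho^2\lessapprox r^2+J_\ell^2+\alpha^{2-1/\ell}\rho^{1/\ell}$. If the last term dominates, then $\rho\lessapprox\alpha$. Hence $\rho\lessapprox r+J_\ell$.

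*The case $\ell=0$.* Suppose $\tau\le1$, which means $N\ge(d/n)^2$. Lemmas B.5 and B.6(i) give
$$\rho^2\lesssim\beta+\alpha^2\log(1/\alpha)+\alpha\rho+\alpha\rho^2+\tilde O(\alpha\nu+\nu^2+J_0^2).$$
Absorb $\alpha\rho^2$, and apply AM–GM to $\alpha\rho$ and $\tilde O(\alpha\nu)$. This proves the second assertion of the theorem, and in particular $\rho\lessapprox r+J_0$. If $\tau>1$, then $J_0^2\ge\alpha\varepsilon$. So $J_1\le J_0+r$, and the case $\ell=1$ suffices.

*The case $\ell\ge\ell_*$.* We are done if $\min\{J_0,J_1\}\le r$. Otherwise $\alpha M\ge d$ and $\alpha^2M\ge1$ by Lemma A.3(2). Lemmas B.6(iii) and A.3(3) then give $\alpha\Lambda_y\lessapprox J_\ell^2$, and Lemma B.5 finishes the proof. ∎

## C Hardness

### C.1 The Hard Instance

Let $\phi_k=\mathrm{He}_k/\sqrt{k!}$. For a law $G$ on $\mathbb R$, write $\hat G_k=\mathbb E_G\phi_k$. Put $\alpha'=\alpha/4$ and $\varepsilon'=\varepsilon/4$.

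**Lemma C.1.** For each $\ell\ge1$ there are constants $c_\ell\in(0,1)$ and $C_\ell$ with the following property. If $R\ge1$ and $\alpha R^{2\ell}\le c_\ell\varepsilon$, then there are $\theta\ge\alpha R/12$ and laws $G=(1-\alpha')\mathcal N(\theta,1)+\alpha'G'$ and $B$ such that:

1. $\hat G_1=\hat B_1=0$.
2. $(1-\varepsilon')\hat G_k+\varepsilon'\hat B_k=0$ for $1\le k\le2\ell+1$.
3. For $k\ge1$, $|\hat G_k|\le2\alpha R^k/\sqrt{k!}$ and $|\hat B_k|\le C_\ell\alpha R^k/\varepsilon$. Also $\sum_{k\ge1}\hat B_k^2\le1$.

*Proof.* Let $\zeta=1$ with probability $1/(2^{2\ell+1}+1)$, and let $\zeta=-1/2$ otherwise. Then $\mathbb E\zeta^{2\ell+1}=0$ and $\mathbb E\zeta\in[-1/2,-1/3]$. Set
$$\theta=\frac{\alpha'R\,|\mathbb E\zeta|}{1-\alpha'},\qquad\text{so that}\qquad\frac{\alpha R}{12}\le\theta\le\alpha R\le1.$$
Let $U=\theta$ with probability $1-\alpha'$, and let $U=R\zeta$ otherwise. Let $G$ be the law of $U$ plus an independent standard Gaussian.

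Then $\hat G_k=\mathbb EU^k/\sqrt{k!}$. This gives $\hat G_1=0$ and the stated bound on $\hat G_k$. It also gives $|\hat G_{2\ell+1}|\le\theta^{2\ell+1}\le\alpha R^{2\ell}$.

Choose bounded functions $\psi_0,\dots,\psi_{2\ell+1}$, depending only on $\ell$, with $\mathbb E_{\mathcal N(0,1)}\psi_k\phi_j=\mathbf 1\{j=k\}$ for $0\le j,k\le2\ell+1$. Polynomials restricted to $[-1,1]$ suffice, since the Gram matrix of the $\phi_j$ on that interval is invertible. Let $B$ have density
$$1-\frac{1-\varepsilon'}{\varepsilon'}\sum_{k=2}^{2\ell+1}\hat G_k\psi_k$$
with respect to $\mathcal N(0,1)$. This differs from $1$ by at most $C_\ell\alpha R^{2\ell}/\varepsilon$, which is at most $1$ when $c_\ell$ is small. So $B$ is a probability law and parts 1 and 2 hold. The bounds on $\hat B_k$ follow from part 2 for $k\le2\ell+1$, and the remaining claims follow from Parseval's identity. ∎

**The planted law $\mathbb P$.** Draw a uniformly random unit vector $v$. Independently for each user, draw the projections of the batch onto $v$ from
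$$\mathcal A=(1-\varepsilon')G^{\otimes n}+\varepsilon'B^{\otimes n}.$$
The components orthogonal to $v$ are standard Gaussian.

An adversary can produce this law from $\mathcal N(\theta v,I)$ data. It rewrites each batch with probability $\varepsilon'$, and each remaining sample with probability $\alpha'$. A batch exceeds its budget of $\alpha n$ samples with probability at most $e^{-\alpha n/4}\le\varepsilon/4$. As in [ABLY26], we charge such batches to the user budget. Each user is then charged independently with probability at most $\varepsilon/2$. By a Chernoff bound, the user budget holds except with probability $e^{-\varepsilon N/6}$.

**Correlations.** For $\mathbf k\in\mathbb N^n$, let
$$\hat{\mathcal A}_{\mathbf k}=(1-\varepsilon')\prod_j\hat G_{k_j}+\varepsilon'\prod_j\hat B_{k_j},\qquad\Phi(t)=\sum_{\mathbf k}\hat{\mathcal A}_{\mathbf k}^2\,t^{|\mathbf k|}.$$
Given $v$, the likelihood ratio of one batch is $\mathcal L_v=\sum_{\mathbf k}\hat{\mathcal A}_{\mathbf k}\prod_j\phi_{k_j}(\langle x_j,v\rangle)$. We have
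$$\mathbb E\,\phi_k(\langle g,v\rangle)\,\phi_{k'}(\langle g,v'\rangle)=\mathbf 1\{k=k'\}\langle v,v'\rangle^k,$$
and hence $\mathbb E_{\mathbb Q}\mathcal L_v\mathcal L_{v'}=\Phi(\langle v,v'\rangle)$.

Let $\gamma_G(t)=\sum_{k\ge2}\hat G_k^2t^k$, and define $\gamma_B$ likewise. Separate the multi-indices with one nonzero entry from those with at least two. Since $\sum_{j\ge2}\binom nj\gamma^j\le(n\gamma)^2e^{n\gamma}/2$, we get for $0\le t\le1$
$$\Phi(t)-1\le2n\sum_{k\ge2\ell+2}\big(\hat G_k^2+\varepsilon^2\hat B_k^2\big)t^k+(n\gamma_G)^2e^{n\gamma_G}+\varepsilon^2(n\gamma_B)^2e^{n\gamma_B}.\tag{7}$$

### C.2 Proof of Theorem 1.6

In this subsection $C$ denotes constants depending only on $K$. Since $J'>r'$, Lemma A.3 with $d'$ in place of $d$ gives $\alpha^2M\ge1$, $\varepsilon^2N\ge1$ and $\varepsilon^2M\ge d'$. It also gives $\varepsilon N\ge(J'/r')^4$.

Let $\ell$ be the largest integer with $d'^\ell\le\varepsilon^2M$, so that $1\le\ell\le K$. Put $R_*=J'/\alpha$. Since $J'$ is at most each of $J'_\ell$, $J'_{\ell+1}$ and $J'_0$,
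$$\alpha R_*^{2\ell}\le2\varepsilon,\qquad\alpha R_*^{2\ell+2}\le2\sqrt{d'^{\ell+1}/M},\qquad\alpha^2R_*^4\le\frac{\varepsilon d'}{n\sqrt N}.\tag{8}$$
Take $R=cR_*$. Then $R\ge r'/\alpha\ge1$ and $\alpha R^{2\ell}\le2c^2\varepsilon$. For small $c$, Lemma C.1 applies, and the resulting law $\mathbb P$ satisfies the first assertion.

The quantity $1+\mathrm{Adv}_D^2$ is the squared norm of the degree-at-most-$D$ part of the likelihood ratio. By the correlation formula, it equals the expectation of the degree-at-most-$D$ truncation of $\Phi^N$ at $\langle v,v'\rangle$, for independent $v,v'$. The coefficients of $\Phi$ are nonnegative, and $0\le\mathbb E\langle v,v'\rangle^k\le(k/d)^{k/2}$. Therefore
$$1+\mathrm{Adv}_D^2\le\Phi(t)^N,\qquad t=\sqrt{D/d}.$$

Put $x=R^2t$ and $\kappa=c^4Dd'/d\le c^4$, so that $x^2=\kappa R_*^4/d'$. The last two inequalities in (8) become
$$M\alpha^2x^{2\ell+2}\le4\kappa^{\ell+1},\qquad n\alpha^2x^2\le\kappa\varepsilon/\sqrt N.$$
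Since $\alpha^2M\ge1$, the first of these implies $x\le1/2$. By Lemma C.1(3), the first term in (7) is then at most $Cn\alpha^2x^{2\ell+2}\le C\kappa^2/N$. Similarly,
$$n\gamma_G\le\frac{C\kappa\varepsilon}{\sqrt N},\qquad n\gamma_B\le\frac{C\kappa}{\varepsilon\sqrt N}.$$
Both are at most $1$ for small $c$, because $\varepsilon^2N\ge1$. So (7) gives $\Phi(t)-1\le C\kappa^2/N$, and
$$\mathrm{Adv}_D^2\le e^{C\kappa^2}-1\le(Dd'/d)^2.\qquad∎$$

### C.3 Proof of Corollary 1.7

Part 1 follows from Proposition 1.4, and part 2 from the second assertion of Theorem 1.5.

For part 3, apply Theorem 1.6 with $K=2$ and $d'=n\sqrt N$. Then $r'=\alpha+o(1)$. By Lemma A.3(3), $J'=\min\{J'_0,J'_1\}\ge\sqrt{\alpha\varepsilon}$. So $cJ'\ge r'$ when $\alpha/\varepsilon$ is small, and the advantage is at most $Dn\sqrt N/d=o(1)$.

For part 4, use Lemma C.1 with $\ell=1$ and $R=\sqrt{c_1\varepsilon/\alpha}$. Constants may now depend on $\alpha,\varepsilon$. We have $\gamma_G(t),\gamma_B(t)=O(t^2)$, so (7) gives
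$$|\Phi(t)-1|\le Cn^2t^4e^{Cnt^2}\qquad(|t|\le1).$$
We may assume that $D$ is an integer and $D\le d/(8Cn)$, since for larger $D$ the tolerance bound is trivial. The even moments of $t=\langle v,v'\rangle$ are at most those of $\mathcal N(0,1/d)$. Thus
$$\|\Phi(t)-1\|_{L^D}\le Cn^2\,\|t^4\|_{L^{2D}}\,\|e^{Cnt^2}\|_{L^{2D}}\le C'(nD/d)^2.$$

Fix a query $f$, and let $S=\{v:\mathbb E_{\mathbb Q}[(\mathcal L_v-1)f]>\sigma\}$. If $\Pr[v\in S]\ge e^{-D}$, then Cauchy–Schwarz and Hölder's inequality give
$$\sigma^2\le\big\|\mathbb E[\mathcal L_v\mid v\in S]-1\big\|^2_{L^2(\mathbb Q)}=\mathbb E[\Phi(t)-1\mid v,v'\in S]\le e^2C'(nD/d)^2.$$
The same holds for $-f$. So at tolerance $\sigma=3\sqrt{C'}\,nD/d$, the answer $\mathbb E_{\mathbb Q}f$ is valid for all but a $2e^{-D}$ fraction of directions. An algorithm making $q$ queries therefore sees its null transcript with probability at least $1-2qe^{-D}$. Constant advantage requires $q=\Omega(e^D)$. ∎

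### C.4 Proof of Proposition 1.4

*Upper bound.* Let $r_0$ be the stated bound without its $\sqrt\beta$ term. Call an array $Y$ *resilient* if $\|M^{-1}\sum_{s\in S}Y_s\|\le Cr_0$ for each of the following sets $S$: the set of all positions, any union of at most $2\varepsilon N$ batches, and any set of at most $2\alpha M$ positions.

For fixed $S$, we have $\|\sum_Sg_s\|\le\sqrt{|S|}(\sqrt d+t)$ except with probability $e^{-t^2/2}$. The last two families have sizes at most $(e/2\varepsilon)^{2\varepsilon N}$ and $(e/2\alpha)^{2\alpha M}$. By a union bound, $g$ is resilient with probability $1-\delta$.

Output $m$ from any real solution of the agreement constraints in which $Y$ is resilient. Outside at most $2\varepsilon N$ batches and $2\alpha M$ further positions,
$$m-\mu=g_{ij}-Y_{ij}+(\mu_i-\mu)-h_i.$$
This holds at $M/2$ or more positions. Averaging over them gives $\|m-\mu\|\lesssim r_0+\sqrt\beta$.

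*Lower bound.* The term $\sqrt{d/M}$ is classical. Shifting every $\mu_i$ by the same vector gives the term $\sqrt\beta$.

If two means are at distance $\varepsilon/(4\sqrt n)$, whole batches can be coupled to differ with probability at most $\varepsilon/4$. If they are at distance $\alpha/4$, single samples can be coupled to differ with probability at most $\alpha/4$, and then a batch exceeds its budget with probability at most $\varepsilon/4$. In either case, by Markov's inequality, the adversary can turn one dataset into the other with probability at least $3/4$. No estimator can be accurate for both means. ∎
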